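# How Many Update Magnitudes Does Continual Learning Need? Sharp Bounds for Frozen and Grouped Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frozen training either fixes a parameter or trains it at one common rate. He, Bai and Yang optimize the number of trainable parameters in a Gaussian linear model and propose adjusting it from gradients. We determine how much more can be gained by allowing $L$ different nonzero update magnitudes. We compare the error of the best such rule on $n$ samples with the error of the Bayes-optimal update on $n-5$ samples. The worst-case ratio is $\Theta(n)$ for $L=1$, which includes frozen and initialized training. For every $L\ge2$, it is

$$\frac{\ln n-\ln\ln n}{2(L-1)}+O(1),$$

with an absolute constant in the remainder. A second magnitude therefore reduces the loss from linear to logarithmic. For a constant loss, $\Theta(\log n)$ magnitudes are necessary and sufficient, however large the model is. The leading term of the lower bound also holds for nonlinear rules that respect rotations within groups. Finally, we give two tasks on which every freezing mask, even one chosen in hindsight, loses a factor $\Omega(n/\log n)$ to a rule with two magnitudes.

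**Index Terms:** Continual Learning, Learning Theory, Parameter Freezing, Lower Bounds.

## I. Introduction

A model that learns tasks in sequence must decide how freely each parameter may move. A parameter that is already correct should be protected, because moving it destroys earlier knowledge. A parameter that is far from its new target should adapt quickly.

He, Bai and Yang [1] study the binary form of this decision. In a two-task Gaussian linear model, they compare *initialized training*, which updates every parameter, with *frozen training*, which updates a subset. They derive an optimal size for that subset. They also propose a hybrid strategy that adjusts the subset using gradient similarity.

In all three strategies, the trainable parameters are treated alike. At the other extreme, each parameter could have its own learning rate or penalty. Practical systems lie in between and use a few parameter groups. How much does the best binary decision lose? How quickly is that loss recovered as groups are added? Can an adaptive choice of mask replace the additional groups?

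Answering these questions requires control of every partition of the parameters, for every pattern of task drift. Our contributions are the following.

- We prove that the worst-case loss of one nonzero magnitude has order $n$. For every $L\ge2$, we determine the loss of $L$ magnitudes up to an additive constant. Both results also quantify the effect of giving the restricted learner extra samples.
- We show that the upper bound for $L\ge2$ is attained by an explicit grouping, computed by sorting and dynamic programming.
- We extend the lower bounds to two kinds of adaptivity: arbitrary data-dependent masks, and nonlinear training within fixed groups.

## II. Previous Research

**Empirical Research on Update Magnitudes.** Elastic weight consolidation assigns a separate penalty to every parameter [4]. Discriminative fine-tuning assigns a learning rate to every layer [5], and SLCA uses a slow rate for the representation and a faster one for the classifier [6]. Moser et al. [7] argue that continual-learning regularization should depend on the layer. These methods differ in how many magnitudes they use, which is the resource studied here.

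**Theoretical Research on Update Magnitudes.** The comparison in [1] is closely related to the transfer-learning formulas of Ju et al. [2] and the forgetting formulas of Lin et al. [3]. Wu and Xu [9] identify optimal weighted ridge penalties in a high-dimensional limit.

Two works are closest to ours. Karpel and Soudry [8] analyze diagonal penalties in continual regression and characterize when one common penalty is optimal. They show that a common penalty can lose an unbounded factor when the required update is sparse. That particular gap disappears once the coordinates outside the support are frozen, whereas our lower bounds allow the best frozen set. Ignatiadis and Lolas [10] compute the limiting risk and optimal penalties of group ridge regression for a given grouping. Our Lemma IV.2 is a finite-sample counterpart of their optimal tuning. We then optimize the grouping and take the worst case over all drift profiles. To our knowledge, this worst case has not previously been determined.

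Other settings suggest that binary decisions should be cheap. For orthogonal designs, ideal keep-or-kill estimation is within a factor two of ideal shrinkage [11]. In fixed design, least squares on principal components is within a factor four of ridge regression [12]. Approximation by blockwise constant weights is also classical in sequence models [13]. With random Gaussian features, we show that no bounded number of groups gives a constant factor.

The fixed-point equation in our analysis is standard in approximations for random projections and ridge regression [15]–[17]. We need bounds that hold without any condition on the spectrum, and prove them in Lemma IV.1. Its lower half follows the leave-one-out approach of Dereziński and Rebrova [16]. The upper bound for $L=1$ uses the inverse-Wishart calculation familiar from [2], [14].

## III. Problem Setup

The model has $K$ parameters, and the two tasks have true parameters $w_{(1)},w_{(2)}\in\mathbb R^K$. The first task leaves the learner at $\theta_{(1)}$. The second supplies $n$ samples

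$$y=X^\top w_{(2)}+\varepsilon,$$

where $X\in\mathbb R^{K\times n}$ has independent standard Gaussian entries and $\varepsilon\sim N(0,\sigma^2I_n)$. The *required update* and the observed residual are

$$e=w_{(2)}-\theta_{(1)},\qquad r=y-X^\top\theta_{(1)}=X^\top e+\varepsilon .$$

Parameters may need to move by different amounts. We model this by $e\sim N(0,V)$, independently of $X$ and $\varepsilon$, where $V=\operatorname{diag}(v_1,\dots,v_K)$. We call $v$ the *drift profile*. Unless stated otherwise, all $v_i$ and $\sigma$ are positive. Every training rule may be tuned with knowledge of $v$ and $\sigma$.

A rule outputs $\theta_{(2)}=\theta_{(1)}+\Delta$, and its *error* is $\mathbb E\|\Delta-e\|^2$. This quantity is tied to the two metrics of [1] as follows.

- If the tasks coincide, the error is the average generalization error. It differs from forgetting by $\mathbb E\|e\|^2$, which does not depend on the rule.
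- If the first task has been learned exactly, forgetting is $\mathbb E\|\Delta\|^2$. For $0\le\beta<1$,
$$\beta\|\Delta\|^2+(1-\beta)\|\Delta-e\|^2=\beta(1-\beta)\|e\|^2+(1-\beta)^2\Big\|\frac{\Delta}{1-\beta}-e\Big\|^2 .$$
The first term on the right is unavoidable for any single model. The class of grouped rules defined below is closed under rescaling. Our worst-case ratios therefore also apply to the avoidable part of each such weighted objective. Average generalization is the case $\beta=1/2$.

*Note:* $X_S$ consists of the rows of $X$ indexed by $S$, and $\dagger$ denotes the pseudoinverse. For a positive vector $z$, write

$$g_z(G)=\frac{|G|^2}{\sum_{i\in G}z_i},\qquad g_z(\varnothing)=0 .$$

We use one standard Wishart fact [21, Ch. 3]. If $Z\in\mathbb R^{k\times n}$ and $\xi\in\mathbb R^n$ are independent and standard Gaussian, with $k\le n$, then

$$\|(Z^\top)^\dagger\xi\|^2\ \overset{d}{=}\ \chi^2_k/\chi^2_{n-k+1}. \tag{1}$$

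The two chi-square variables are independent, and the mean is $k/(n-k-1)$ when $k\le n-2$.

## IV. Frozen Training vs Grouped Training

We begin with three training rules and reduce their comparison to a deterministic problem about partitions. We then solve that problem for one group and for several groups.

**Training Rule A (Frozen Training).** Choose a trainable set $S$ and put

$$\Delta_S=(X_S^\top)^\dagger r,\qquad \Delta_{S^c}=0 .$$

The set $S$ plays the role of the task-specific parameters in [1]. Initialized training is the case $S=\{1,\dots,K\}$.

**Training Rule B (Per-Parameter Training).** Give each parameter its own magnitude:

$$\Delta=\arg\min_{u}\Big\{\frac{\|r-X^\top u\|^2}{\sigma^2}+\sum_i\frac{u_i^2}{v_i}\Big\}.$$

This is the posterior mean of $e$, so no algorithm has smaller error. Write $B_n=B_n(v,\sigma^2)$ for its error on $n$ samples.

**Training Rule C (Grouped Training).** Before seeing the samples, choose a partition $\mathcal P$ into a frozen set $F$ and groups $G_1,\dots,G_L$, any of which may be empty. With $S=F^c$, put

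$$\Delta_S=M(X_S)\,r,\qquad\Delta_F=0 .$$

Here $M$ is any measurable matrix function such that $M(\Pi X_S)=\Pi M(X_S)$ for every permutation $\Pi$ within the groups.

Rule C includes group ridge regression. It also includes gradient descent with any preset schedule of group-wise learning rates, momentum, early stopping or gradual unfreezing. For $L=1$, it includes Rule A.

Let $E_L(n)$ be the least error of Rule C over all partitions and all $M$. We compare it with Rule B on $m<n$ samples:

$$\Gamma_L(n,m)=\sup_{K,v,\sigma}\frac{E_L(n)}{B_m}.$$

Throughout,

$$m\ge4,\qquad s=n-m\ge5,\qquad \Lambda=1+\ln(n/s).$$

Thus the grouped learner has $s$ spare samples. Since $B_n\le B_m$, our lower bounds remain valid when both learners receive $n$ samples.

To estimate $B_m$, define

$$\varphi(\kappa)=\frac{\sigma^2}{\kappa}+\sum_i\frac{v_i}{v_i+\kappa}.$$

This function decreases strictly from $\infty$ to $0$. For $t>0$, let $\kappa_t$ solve $\varphi(\kappa_t)=t$.

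**Lemma IV.1.** *For every drift profile and every $m\ge4$,*

$$(m-1)\kappa_{m+1}\le B_m+\sigma^2\le(m-1)\kappa_{m-2}, \tag{2}$$

$$B_m\le K\kappa_{m-3}, \tag{3}$$

$$B_m\ge\sum_i\frac{v_i\tau}{v_i+\tau},\qquad \tau=\frac{\sigma^2}{m}. \tag{4}$$

*Moreover, $B_m$ is at least the sum of all but the $m$ largest $v_i$.*

The proof is in Appendix A.1. The next lemma shows that grouping has exactly the effect of averaging the drift profile.

**Lemma IV.2.** *Fix $\mathcal P$. Put $T=\sum_{i\in F}v_i$, and let $\bar v$ be the profile on $S$ obtained by replacing each $v_i$ with its group average. The least error of Rule C with this partition is*

$$E_{\mathcal P}=T+B_n(\bar v,\sigma^2+T).$$

*It is attained by applying Rule B on $S$ with profile $\bar v$ and noise level $\sigma^2+T$.*

The proof is in Appendix A.2. Let $\varphi_{\mathcal P}$ denote the function $\varphi$ for $(\bar v,\sigma^2+T)$. If $\bar v_j$ is the average on $G_j$, then

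$$\varphi_{\mathcal P}(\kappa)=\frac{\sigma^2+T}{\kappa}+|S|-\sum_j\frac{|G_j|\,\kappa}{\bar v_j+\kappa}. \tag{5}$$

When $\kappa\le\min_i v_i$, we have $T/\kappa\ge|F|$, and hence

$$\varphi_{\mathcal P}(\kappa)\ge K-\kappa\sum_jg_v(G_j). \tag{6}$$

Lemma IV.2 and (2) also give

$$\varphi_{\mathcal P}(\kappa)\ge n+1\quad\Longrightarrow\quad E_{\mathcal P}\ge(n-1)\kappa-\sigma^2. \tag{7}$$

These relations determine the order of the loss for one magnitude.

**Theorem IV.3.** *With one trainable group,*

$$\frac{m-3}{m-1}\cdot\frac{n-1}{s+4}\ \le\ \Gamma_1(n,m)\ \le\ \frac{3(n-1)}{s-1}.$$

*Rule A suffices for the upper bound.*

*Proof.* For the lower bound, take $K=n+2$ and $v=(K^2,1,\dots,1)$. Freezing the first coordinate costs at least $K^2$. Otherwise $g_v(S)\le1$, and (6)–(7) with $\kappa=1$ give error at least $n-1-\sigma^2$.

At $\kappa=(s+4)/(m-3)$, we have

$$\sum_i\frac{v_i}{v_i+\kappa}<1+\frac{n+1}{1+\kappa}=m-2 .$$

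For small $\sigma$, (2) therefore gives $B_m\le(m-1)(s+4)/(m-3)$. Letting $\sigma\to0$ proves the lower bound.

For the upper bound, put $\tau=\sigma^2/m$ and $k=\min\{m,\#\{i:v_i>\tau\}\}$. Apply Rule A to the $k$ coordinates with largest $v_i$. By (1), its error is

$$T+\frac{k(T+\sigma^2)}{n-k-1}\le\frac{n-1}{s-1}\,(T+k\tau).$$

Inequality (4) gives $\sum_i\min(v_i,\tau)\le2B_m$. If $k<m$, this sum equals $T+k\tau$. If $k=m$, it bounds $k\tau$, and $T\le B_m$ by Lemma IV.1. In both cases $T+k\tau\le3B_m$. ∎

In this example one parameter needs a large update and the others need small ones. One magnitude cannot serve both needs, but two can. To handle arbitrary profiles, we need to know how well a few groups approximate a sum of reciprocals.

**Lemma IV.4.** *Let $2\le z_1\le\dots\le z_k$. Let $W$ be the maximum of $\sum_{j=1}^Jg_z(G_j)$ over $J$ disjoint, possibly empty, intervals of $\{1,\dots,k\}$. Then*

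$$\sum_{i=1}^k\frac1{z_i-1}\le W\Big(\frac{11}{2}+\frac{\ln(k/W)}{2J}\Big).$$

The proof is in Appendix A.3. We can now prove the main result.

**Theorem IV.5.** *For every $L\ge2$,*

$$\frac{\Lambda-\ln\Lambda-6}{2(L-1)}\ \le\ \Gamma_L(n,m)\ \le\ \frac1{1-\sqrt{2/m}}\Big(\frac{\Lambda-\ln\Lambda}{2(L-1)}+8\Big).$$

*In particular, uniformly in $n$, $m$ and $L$,*

$$\Gamma_L(n,m)=\frac{\Lambda-\ln\Lambda}{2(L-1)}+O(1).$$

*Proof.* Put $J=L-1$. The last statement follows from the two bounds, because $\Lambda\le1+\ln(1+m/5)=O(\sqrt m)$.

*Lower bound.* Let $b\ge s$ be an integer such that $\Lambda_b:=\ln(n/(3b))\ge3$. Consider the profile

$$K=n+b+1,\qquad v_1=K^3,\qquad v_{i+1}=2(i+b)\quad(1\le i<K). \tag{8}$$

A group containing the first coordinate has $g_v(G)\le1/K$. Every other group has $g_v(G)\le1$, because its variances sum to at least $\sum_{i=1}^{|G|}2i\ge|G|^2$.

If the first coordinate is trainable, then $\sum_jg_v(G_j)\le J+1/K$. At $\kappa=(b-1)/J$, (6) gives $\varphi_{\mathcal P}(\kappa)\ge K-b=n+1$. If the first coordinate is frozen, the error is at least $K^3$. Using (7) in the first case, we obtain

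$$E_L(n)\ge\frac{(n-1)(b-1)}{J}-\sigma^2. \tag{9}$$

Next put $\kappa^*=2(b+s+4)/\Lambda_b$. Since $s+4\le2b$ and $\Lambda_b\ge3$, we have $\kappa^*\le2b$. Also,

$$\sum_{i=1}^n\frac1{i+2b}\ge\ln\frac{n+1+2b}{1+2b}\ge\Lambda_b .$$

Hence, whenever $\sigma^2\le\kappa^*$,

$$\varphi(\kappa^*)\le1+K-\sum_{i=1}^n\frac{\kappa^*}{2(i+2b)}\le1+K-(b+s+4)=m-2 .$$

By (2),

$$B_m\le\frac{2(m-1)(b+s+4)}{\Lambda_b}. \tag{10}$$

The claimed lower bound is trivial if $\Lambda-\ln\Lambda<6$. Otherwise choose $b=\lceil s\Lambda\rceil\le2s\Lambda$. Then

$$3\le\Lambda-\ln\Lambda-3\le\Lambda_b\le\Lambda,\qquad \frac{b-1}{b+s+4}\ge1-\frac{2s}{b}\ge1-\frac2\Lambda .$$

Divide (9) by (10) and let $\sigma\to0$. This gives

$$\Gamma_L(n,m)\ge\frac{\Lambda_b}{2J}\Big(1-\frac2\Lambda\Big)\ge\frac{\Lambda-\ln\Lambda-5}{2J}.$$

*Upper bound.* Scaling $v$ and $\sigma^2$ together does not change the ratio, so assume $\kappa_{m+1}=1$. Define

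$$\rho=\frac{\Lambda-\ln\Lambda}{2J}+6,\qquad D=\sum_i\frac{v_i}{1+v_i}=m+1-\sigma^2 .$$

We bound $E_L(n)$ from above and $B_m$ from below in terms of $D$.

Freeze every coordinate with $v_i\le\rho-1$, and let $k$ be the number remaining. A frozen coordinate satisfies $v_i\le\rho v_i/(1+v_i)$. A trainable coordinate satisfies $v_i/(1+v_i)\ge(\rho-1)/\rho$. Therefore

$$k\le2n,\qquad T+k\rho\le\frac{\rho^2}{\rho-1}D\le(\rho+2)D. \tag{11}$$

We claim that $E_L(n)\le T+k\rho$. This is immediate for $k=0$. Otherwise sort the trainable coordinates and apply Lemma IV.4 to

$$z_i=1+\frac{1+v_i}{\rho}.$$

Use the maximizing intervals as the first $J$ groups. Put all remaining trainable coordinates in the last group.

The average of $z_i$ on $G_j$ is at least $1+\bar v_j/\rho$. Using (5) and $\varphi(1)=m+1$, we obtain

$$
\begin{aligned}
\varphi_{\mathcal P}(\rho)&\le\sigma^2+\sum_{i\in F}\frac{v_i}{1+v_i}+k-W\\
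&=m+1+\frac1\rho\sum_{i\in S}\frac1{z_i-1}-W .
\end{aligned}\tag{12}
$$

Let $\zeta=\Lambda s/10$. The inequality $W\ln(\zeta/W)\le\zeta-W$ gives

$$
\begin{aligned}
W\ln\frac{2n}{W}&\le W(\Lambda-\ln\Lambda+\ln20-2)+\frac{\Lambda s}{10}\\
&\le(W+s-4)(\Lambda-\ln\Lambda+1).
\end{aligned}
$$

Here we used $\ln20<3$, $s/5\le s-4$ and $\Lambda/2\le\Lambda-\ln\Lambda$. Lemma IV.4 now yields

$$\sum_{i\in S}\frac1{z_i-1}\le\rho\,(W+s-4).$$

Substituting in (12) gives $\varphi_{\mathcal P}(\rho)\le n-3$. By (3), $B_n(\bar v,\sigma^2+T)\le k\rho$, and Lemma IV.2 proves the claim.

It remains to show that

$$B_m\ge\big(1-\sqrt{2/m}\big)D. \tag{13}$$

If $D\ge\sqrt{2m}$, this follows from (2), which gives $B_m\ge D-2$. Otherwise $\tau=(m+1-D)/m\ge1-\sqrt{2/m}$, and (4) gives $B_m\ge\min(1,\tau)D$. Combining (11), the claim and (13) finishes the proof. ∎

The profile (8) explains the denominator $2(L-1)$. Its largest coordinate uses up one group. Per-parameter training benefits from the whole sum $\sum_i1/v_i\approx\frac12\ln(n/b)$, while each remaining group can recover at most one unit of that sum.

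**Corollary IV.6.** *A guarantee $\Gamma_L(n,m)\le C$ with $L\ge2$ requires*

$$L\ge1+\frac{\Lambda-\ln\Lambda-6}{2C}.$$

*Conversely, $L=1+\lceil\Lambda\rceil$ gives an absolute constant ratio for every model size and drift profile.*

*Proof.* Rearrange the lower bound of Theorem IV.5, and substitute $L=1+\lceil\Lambda\rceil$ in the upper bound. ∎

## V. Implications on Practical CL

The upper bound gives a procedure for forming parameter groups. We state it and then examine whether adaptive strategies can escape the lower bounds.

### A. Grouped Algorithm Framework

**Algorithm 1: Training with $L\ge2$ magnitudes**

*Input:* $X$, $r$, $v$, $\sigma^2$, $L$ and $m$.

1. Divide $v$ and $\sigma^2$ by $\kappa_{m+1}$, and set $\rho=6+(\Lambda-\ln\Lambda)/(2L-2)$.
2. Freeze the coordinates with $v_i\le\rho-1$.
3. Sort the others by $z_i=1+(1+v_i)/\rho$.
4. Choose $L-1$ disjoint intervals maximizing $\sum_jg_z(G_j)$. The unselected trainable coordinates form group $L$.
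5. Apply Rule B to the trainable coordinates, with the group averages $\bar v$ and noise level $\sigma^2+T$.

At most $2n$ coordinates survive Step 2. With prefix sums, dynamic programming solves Step 4 in $O(Ln^2)$ arithmetic operations.

### B. Analysis of Adaptive Strategies

In the linear model, the hybrid strategy of [1] applies Rule A to a set chosen from the data. The next example covers every such strategy, including an oracle that knows $e$ and tries all sets.

**Proposition V.1.** *Let $K=n+1$, $\sigma=0$ and $e=(n^2,1,\dots,1)$. With probability tending to one, Rule A satisfies*

$$\min_S\|\Delta-e\|^2\ge(1-o(1))\frac{n}{2\ln n}.$$

*A rule with two magnitudes has expected error at most $4(n-1)/(n-4)$.*

*Proof.* Let $f$ be the number of frozen coordinates. If $f>n/\ln n$, these coordinates alone contribute more than $n/\ln n$.

If $f=0$, the squared error is $\langle u,e\rangle^2$, where $u$ is a uniform unit vector spanning $\ker X^\top$. We have $|\langle u,e/\|e\|\rangle|\ge n^{-3/2}$ with probability $1-O(1/n)$. On this event, the squared error is at least $n$.

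Now suppose $1\le f\le n/\ln n$. Then $\Delta_S-e_S=(X_S^\top)^\dagger X_F^\top e_F$. By (1), its squared norm has the law of

$$\|e_F\|^2\,\chi^2_{n+1-f}/\chi^2_f,\qquad\text{where }\|e_F\|^2\ge f .$$

Fix $\eta\in(0,1)$. There are $\exp(o(n))$ sets in this range. For each, the chi-square variable in the numerator is below $(1-\eta)n$ with probability $\exp(-\Omega_\eta(n))$. For $x=(2+\eta)\ln n$, the Chernoff bound gives

$$\sum_{f\ge1}(n+1)^f\Pr(\chi_f^2\ge xf)\le\sum_{f\ge1}\Big[(n+1)\sqrt{x\exp(1-x)}\Big]^f=o(1).$$

By a union bound, all these sets have squared error at least $(1-\eta)n/x$ with probability tending to one. Since $\eta$ is arbitrary, the first claim follows.

For the second, use Rule B with $v=(n^4,1,\dots,1)$ and nominal noise level $1/n$. Changing the sign of a row of $X$ preserves its law. Consequently, the error of Rule B at a fixed $e$ and actual noise level $\sigma^2$ has the form

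$$\sum_ic_ie_i^2+c_0\sigma^2,\qquad c_i\ge0. \tag{14}$$

In our example it is therefore at most $B_n(v,1/n)$. For this profile, $\varphi(4/(n-4))\le n-2$, and (2) gives the stated bound. ∎

Rescaling $e$ leaves the ratio unchanged, so the two tasks in this example can be arbitrarily close.

A learner might instead keep its groups fixed and choose their rates from gradient norms or validation losses. Such a rule is nonlinear in $r$. Call a rule *group-adaptive* if $\Delta_F=0$ and $\Delta_S=h(X_S,r)$, where $h$ is measurable and

$$h(OX_S,r)=O\,h(X_S,r)$$

for every orthogonal $O$ that acts separately on the $L$ groups. We evaluate these rules on the box $\mathcal E(v)=\{e:e_i^2\le v_i\text{ for all }i\}$. By (14), Rule B on $m$ samples has error at most $B_m$ throughout this box.

**Proposition V.2.** *Fix $L\ge2$ and $s\ge5$, and let $n\to\infty$. There are $v$ and $\sigma$ such that every group-adaptive rule with $L$ groups satisfies*

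$$\sup_{e\in\mathcal E(v)}\mathbb E\|\Delta-e\|^2\ge(1-o(1))\frac{\ln n}{2(L-1)}\,B_m .$$

*Proof.* We combine a rotation argument in the style of Ng [18] with Pinsker's device of a slightly shrunken Gaussian prior [19].

Use (8) with $b=\lceil\ln^4n\rceil$ and $\sigma^2=1$. By (10), $B_m\le(2+o(1))nb/\ln n$. Let $Q$ be the supremum in the statement, and put $J=L-1$. It suffices to prove $Q\ge(1-o(1))nb/J$. This is immediate if the first coordinate is frozen, so assume it is trainable.

Project the output onto the ball of radius $(\sum_iv_i)^{1/2}$. This preserves group-adaptivity and does not increase the error on the box. Fix $e_i=\sqrt{v_i}$ on $F$. By rotation invariance, the error depends on $e_S$ only through the norms $\|e_{G_j}\|$. It is therefore at most $Q$ whenever

$$\|e_{G_j}\|^2\le|G_j|\bar v_j\quad\text{for every }j. \tag{15}$$

Let $\eta=(\ln n)^{-1/2}$. Set $e_{G_j}=0$ on groups with fewer than $\ln^3n$ coordinates. On the other groups, independently draw $e_{G_j}\sim N(0,(1-\eta)\bar v_jI)$.

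A chi-square tail bound shows that (15) fails with probability at most $L\exp(-\ln^2n/8)$. The fourth moment of $\|\Delta-e\|$ is polynomial in $n$. By Cauchy–Schwarz, the average error under this prior is at most $Q+o(1)$.

The frozen coordinates add independent Gaussian noise of variance $T$. The average error is thus at least $T+B_n(\tilde v,1+T)$, where $\tilde v=(1-\eta)\bar v$ on the large groups. As in (6), the associated function satisfies

$$\tilde\varphi(\kappa)\ge K-L\ln^3n-\frac{\kappa(J+1/K)}{1-\eta}\qquad(0<\kappa\le2b).$$

At $\kappa=(1-\eta)(b-1-L\ln^3n)/J$, the right side is at least $n+1$. By (2), $Q+o(1)\ge(n-1)\kappa-1$, as required. ∎

### C. Scope

The results concern one task transition with isotropic Gaussian features, and Algorithm 1 needs the drift profile. We make no experimental claim about deep networks. For $L\ge2$, the lower bounds allow the partition to depend on the profile but not on the new samples.

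The large gaps occur when the two learners have nearly equal amounts of data. With $n\ge2m$, Theorem IV.3 shows that well-chosen frozen training is already within a factor seven of $B_m$. Extra samples can therefore replace extra magnitudes, and Theorems IV.3 and IV.5 give the rate of exchange.

## VI. Conclusion

Optimizing the frozen set, as in [1], can leave a factor of order $n$ in the error. With five spare samples it never leaves more. Allowing $L\ge2$ nonzero magnitudes reduces this factor to $(\ln n-\ln\ln n)/(2(L-1))+O(1)$, and no grouping does better in the worst case. The number of magnitudes needed for a constant factor is thus logarithmic in the sample size, whatever the size of the model or the range of its drift. Correlated features and long task sequences remain open.

## Appendix A

### A.1 Proof of Lemma IV.1

Fix $N\ge4$. Let $x_0,x_1,\dots,x_{K+1}$ be independent $N(0,I_N)$ vectors, and put $v_{K+1}=0$. Define

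$$H=\sigma^2I+\sum_{i=1}^Kv_ix_ix_i^\top,\qquad H_i=H-v_ix_ix_i^\top,$$

$$Y=\frac1{x_0^\top H^{-1}x_0},\qquad Y_i=\frac1{x_i^\top H_i^{-1}x_i},\qquad \mu_N=\mathbb EY .$$

Cauchy–Schwarz gives $Y\le x_0^\top Hx_0/\|x_0\|^4$, so $\mu_N$ is finite. Since $H_i\preceq H$ and $H_i$ is independent of $(x_0,x_i)$, we also have $\mathbb EY_i\le\mu_N$. We first prove

$$\kappa_N\le\mu_N\le\kappa_{N-3}. \tag{16}$$

*Lower bound in (16).* The Sherman–Morrison formula gives

$$N=\operatorname{tr}(H^{-1}H)=\sigma^2\operatorname{tr}H^{-1}+\sum_{i=1}^K\frac{v_i}{v_i+Y_i}.$$

We have $\mathbb E\operatorname{tr}H^{-1}=\mathbb E[1/Y]$. Taking expectations and applying Jensen's inequality yields $N\ge\varphi(\mu_N)$.

*Upper bound in (16).* Put $\alpha=YH^{-1}x_0$ and $P=H^{-1}-\alpha\alpha^\top/Y$. Then

$$\alpha^\top H\alpha=Y,\qquad\operatorname{tr}(PH)=N-1. \tag{17}$$

We claim that, for $1\le i\le K+1$,

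$$\mathbb E[Y\,x_i^\top Px_i]\le\mathbb E\frac{Y}{Y+v_i}+2\,\mathbb E\langle\alpha,x_i\rangle^2. \tag{18}$$

Let $U=[x_0,x_i]$, and write

$$(U^\top H_i^{-1}U)^{-1}=\begin{pmatrix}a&c\\c&d\end{pmatrix},\qquad t=d+v_i,\qquad\gamma=c/t .$$

By the Woodbury formula, $(U^\top H^{-1}U)^{-1}$ is the same matrix with $d$ replaced by $t$. Inverting it gives

$$Y=a-c^2/t,\qquad x_i^\top Px_i=1/t,\qquad\langle\alpha,x_i\rangle=-\gamma .$$

Keeping $H_i$ fixed, replace $(x_0,x_i)$ by

$$(x_0\cos\omega+x_i\sin\omega,\ -x_0\sin\omega+x_i\cos\omega).$$

This preserves the joint law. Derivatives in $\omega$ satisfy $a'=2c$, $d'=-2c$ and $c'=d-a$. It follows that

$$Y'=2\gamma(Y+v_i),\qquad\gamma'=1+\gamma^2-\frac{Y+v_i}{t},$$

and hence

$$\Big(\frac{\gamma Y}{Y+v_i}\Big)'=\frac{Y}{Y+v_i}-\frac Yt+\gamma^2\,\frac{Y+2v_i}{Y+v_i}.$$

The left side integrates to zero over a full period, and the last fraction is at most two. Integrating over $\omega$ and then taking expectations of the nonnegative terms proves (18).

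Multiply (18) by $v_i$ for $i\le K$ and by $\sigma^2$ for $i=K+1$, and add. The vector $x_{K+1}$ is independent of $(Y,P,\alpha)$, so (17) gives

$$(N-1)\mu_N\le\mathbb E[Y\varphi(Y)]+2\mu_N .$$

The function $\kappa\varphi(\kappa)=\sigma^2+\sum_iv_i\kappa/(v_i+\kappa)$ is concave. Jensen's inequality therefore gives $\varphi(\mu_N)\ge N-3$, completing the proof of (16).

*Proof of (2).* Take $N=m+1$, and regard $x_1,\dots,x_K$ as the rows of the feature matrix. Given the features, $H$ is the covariance of the residual vector. Thus $1/(H^{-1})_{NN}$ is the variance of the last residual conditional on the first $m$. Its expectation is $B_m+\sigma^2$.

The law of $H$ is rotation invariant, and $H$ is independent of $x_0$. Consequently,

$$\mu_{m+1}=\mathbb E\|x_0\|^{-2}\cdot\mathbb E\frac1{(H^{-1})_{NN}}=\frac{B_m+\sigma^2}{m-1}.$$

Now (2) follows from (16).

*Remaining statements.* Take $N=m$. The posterior variance of $e_i$ is

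$$v_i-v_i^2x_i^\top H^{-1}x_i=\frac{v_iY_i}{v_i+Y_i}.$$

This is at most $Y_i$, so (16) gives (3). It is also at least $v_i/(1+v_i\|x_i\|^2/\sigma^2)$, and Jensen's inequality gives (4).

Finally, the posterior covariance is positive semidefinite and differs from $V$ by a matrix of rank at most $m$. By Weyl's inequalities, its $j$th largest eigenvalue is at least the $(j+m)$th largest $v_i$. Summing proves the last statement. ∎

### A.2 Proof of Lemma IV.2

Write $r=X_S^\top e_S+\xi$, where $\xi=X_F^\top e_F+\varepsilon$. The vector $\xi$ is centered, is independent of $(X_S,e_S)$, and has covariance $(\sigma^2+T)I$. With $\delta_i$ denoting a coordinate vector, the error of Rule C is

$$T+\sum_{i\in S}v_i\,\mathbb E\|(MX_S^\top-I)\delta_i\|^2+(\sigma^2+T)\,\mathbb E\|M\|_F^2 .$$

By permutation symmetry, the coefficient of $v_i$ is constant within each group. Replacing $v$ by $\bar v$ therefore leaves the expression unchanged.

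Apart from $T$, the resulting expression is the error of $M$ in the Gaussian model with profile $\bar v$ and noise level $\sigma^2+T$. The posterior mean of that model minimizes it. This posterior mean is linear in $r$ and has the required permutation symmetry, so it is an instance of Rule C. ∎

### A.3 Proof of Lemma IV.4

Considering the interval $\{1,\dots,i\}$ shows that $z_i\ge i/W$. Since also $z_i\ge2$,

$$\sum_i\Big(\frac1{z_i-1}-\frac1{z_i}\Big)\le2\sum_iz_i^{-2}\le2\int_0^\infty\min\Big(\frac14,\frac{W^2}{x^2}\Big)dx=2W. \tag{19}$$

It remains to bound $\sum_i1/z_i$. We have $W\le k/2$, so $\ell_0:=\lceil W\rceil\le k$. Put

$$R=\big\lceil(k/\ell_0)^{1/J}\big\rceil\le2(k/W)^{1/J},\qquad\ell_j=\ell_0R^j .$$

Cut $\{1,\dots,k\}$ into consecutive intervals $I_1,I_2,\dots$ of lengths $\ell_1,\ell_2,\dots$, truncating the last. There are at most $J$ of them, since $\ell_J\ge k$. Let $W_j$ be the largest value of $g_z$ on a prefix of $I_j$. Then $\sum_jW_j\le W$.

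Call the first $\ell_{j-1}$ entries of $I_j$ its *head*, or all of $I_j$ if it is shorter.

*The heads.* The head of $I_1$ contributes at most $W$ to $\sum_i1/z_i$. Indeed, it contributes $1/z_1\le W$ if $W\le1$, and at most $\ell_0/2\le W$ otherwise.

For $j\ge2$, every entry of $I_j$ is at least the average on $I_{j-1}$. Its head therefore contributes at most $g_z(I_{j-1})\le W_{j-1}$. All heads together contribute at most $2W$.

*The remaining entries.* Fix an interval with $h=|I_j|>\ell=\ell_{j-1}$. Replace its first $\ell$ entries by their average, and call the resulting nondecreasing sequence $a_1,\dots,a_h$. Define

$$b_t=\begin{cases}\ell/W_j,&t\le\ell,\\(2t-1)/W_j,&t>\ell.\end{cases}$$

By the definition of $W_j$, each prefix sum of $(a_t)$ is at least the corresponding prefix sum of $(b_t)$. We use the usual weak-majorization argument [20]. Convexity gives

$$\frac1{a_t}\le\frac1{b_t}+\frac{b_t-a_t}{a_t^2}.$$

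The weights $a_t^{-2}$ are nonincreasing, so summation by parts shows that the last terms have nonpositive sum. Hence

$$\sum_{t>\ell}\frac1{a_t}\le\sum_{t=1}^h\frac1{b_t}=W_j\Big(1+\sum_{t=\ell+1}^h\frac1{2t-1}\Big)\le W_j\Big(1+\frac12\ln R\Big).$$

The last step uses $1/(2t-1)\le\frac12\ln(t/(t-1))$ and $h\le R\ell$.

Adding these contributions, the heads and (19), we obtain

$$\sum_i\frac1{z_i-1}\le W\Big(5+\frac12\ln R\Big)\le W\Big(\frac{11}{2}+\frac{\ln(k/W)}{2J}\Big).\qquad∎$$
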